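# A Short Proof of Global Convergence for Sequential Policy Gradient in Zero-Sum Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the convergence theorem of Bu, Ratliff and Mesbahi for leader-follower policy updates in zero-sum linear quadratic games. One lemma shows that the iterates remain stabilizing, and a second bounds the optimality gap by the squared natural gradient. Together they give the sublinear bound for a natural gradient leader, which we improve to a global linear rate, and the global quadratic rate for a quasi-Newton leader. No existence or uniqueness theory for Riccati equations is used. The original statement omits a condition on the initial policy and is false without it. We supply this condition and show that it is necessary.

## 1 Introduction

In a zero-sum linear quadratic (LQ) game, two players steer one linear system, the first to lower a quadratic cost and the second to raise it. For a single player, direct policy updates converge globally [Hew71, FGKM18], and a positive definite cost keeps the iterates stabilizing. In a game the cost is indefinite and no longer certifies stability. After one player moves, it is not even clear that the other has a stabilizing reply.

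Zhang, Yang and Başar [ZYB19] handled this difficulty with a projection step. Bu, Ratliff and Mesbahi [BRM19] dropped the projection and allowed an indefinite equilibrium value matrix $X_*$. In their scheme the follower plays a best response and the leader takes one step. Their main result is that the iterates remain stabilizing and converge to the Nash equilibrium. The rate is sublinear and eventually linear for natural gradient steps, and quadratic for quasi-Newton steps [BRM19, Theorems 5.5 and 6.2].

The later analyses known to us concern more special settings or other algorithms. In the $\mathcal H_\infty$ setting, Zhang, Hu and Başar [ZHB19, ZHB20] preserve feasibility by constructing matrix inequalities for the bounded real lemma. Building on this, Cui, Başar and Jiang [CBJ22] prove a global linear rate for the quasi-Newton update when $Q\succ0$. Wu et al. [WBFH25] treat finite horizons, where stability is not at issue. Lee [Lee26] uses monotonicity of the game Riccati map to study a single-loop method with $Q\succ0$, and also needs an upper bound on the initial value matrix.

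**Contributions.** We prove the theorem of [BRM19] from two lemmas, with no sign condition on $Q$ or $X_*$. The differences from the original are as follows.

1. *Stability.* The original proof assumes stabilizability, invokes the existence theorem for maximal Riccati solutions [LR95, Theorem 13.1.1], and then removes the assumption by continuation in the stepsize. We obtain the next value matrix as the limit of a bounded increasing sequence. Stabilizability then needs no separate argument (Lemma 5.1).
2. *Rates.* The original proof uses uniqueness for the game Riccati equation [SW94], a version of Danskin's theorem and a Hessian computation. One identity replaces all three (Lemma 5.2). It makes the linear rate global and gives the quadratic rate in a few lines.
3. *Initialization.* The original proof uses the bound $X_j\preceq X_*$ on the value matrices without proving it. The bound can fail at $j=0$, and so can the theorem as printed (Example 7.2). We therefore assume $X_0\preceq X_*$. This loses nothing, because the original conclusions imply it (Proposition 7.1).

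The ingredients are classical. The increasing sequence is the policy improvement argument of dynamic programming [Ber05]. The eigenvector test is standard in Riccati theory [LR95], and [BRM19] applies it on the unit circle. Our completed squares also appear in [BRM19, Lemma 5.3]. The identity in Lemma 5.2 extends the usual formula for the difference of two Riccati solutions (see [BRM19, Proposition 3.6]), and the passage from gradient dominance to a linear rate follows [FGKM18]. What is new is the way these are combined.

## 2 Notation and Background

We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Frobenius norm and $\rho$ for the spectral radius. A matrix $M$ is *Schur* if $\rho(M)<1$. We use three facts from linear algebra.

**(F1)** An interval $[X,X']=\{Z: X\preceq Z\preceq X'\}$ is compact and convex, and every nondecreasing sequence in it converges.

**(F2)** The map $D\mapsto D-M^\top DN$ is invertible if $\rho(M)\rho(N)<1$. If $M$ is Schur and $D-M^\top DM=W$, then $D=\sum_{k\ge0}(M^\top)^kWM^k$. In particular, $W\succeq0$ implies $D\succeq W$.

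**(F3)** Suppose $D\succeq0$ and $D-M^\top DM\succeq\sum_iC_i^\top W_iC_i$ with every $W_i\succ0$. If $Mv=\lambda v$ with $v\in\mathbb C^n$ and $|\lambda|\ge1$, then $C_iv=0$ for all $i$. This holds because $v^{\mathsf H}(D-M^\top DM)v=(1-|\lambda|^2)\,v^{\mathsf H}Dv\le0$.

## 3 LQ Dynamic Games and their Riccati Maps

### 3.1 The Zero-Sum Game

The dynamics are $x(k+1)=Ax(k)-B_1u_1(k)-B_2u_2(k)$. The stage cost is $x^\top Qx+u_1^\top R_1u_1-u_2^\top R_2u_2$, with $Q$ symmetric and $R_1,R_2\succ0$. The minimizer plays $u_1=Kx$ and the maximizer plays $u_2=Lx$. Put

$$A_{K,L}=A-B_1K-B_2L,\qquad T_{K,L}(X)=Q+K^\top R_1K-L^\top R_2L+A_{K,L}^\top XA_{K,L}.$$

If $Z$ is any fixed point of $T_{K,L}$, then for every symmetric $X$,

$$(Z-X)-A_{K,L}^\top(Z-X)A_{K,L}=T_{K,L}(X)-X. \tag{1}$$

Let $\mathcal S$ be the open set of pairs for which $A_{K,L}$ is Schur. For such a pair, $T_{K,L}$ has a unique fixed point, the *value matrix* $X_{K,L}$. The cost is $f(K,L)=\operatorname{Tr}(X_{K,L}\Sigma)$ for a fixed $\Sigma\succ0$, and we set $\sigma=\lambda_{\min}(\Sigma)$.

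Differentiating the fixed point equation gives $\nabla_Kf=2UY$ and $\nabla_Lf=2VY$, where $Y=\sum_{k\ge0}A_{K,L}^k\Sigma(A_{K,L}^\top)^k\succ0$ and

$$U=R_1K-B_1^\top X_{K,L}A_{K,L},\qquad V=-R_2L-B_2^\top X_{K,L}A_{K,L}. \tag{2}$$

The *natural gradients* are $2U$ and $2V$.

### 3.2 Completing the Square

For symmetric $X$ with $\mathbf E(X):=R_1+B_1^\top XB_1\succ0$, define

$$\begin{aligned}
\widetilde X&=X-XB_1\mathbf E(X)^{-1}B_1^\top X, & \mathcal K(X,L)&=\mathbf E(X)^{-1}B_1^\top X(A-B_2L),\\
\mathbf O(X)&=R_2-B_2^\top\widetilde XB_2, & \mathcal V(X,L)&=-R_2L-B_2^\top\widetilde X(A-B_2L).
\end{aligned}$$

The follower's *Riccati map* is

$$T_L(X)=Q-L^\top R_2L+(A-B_2L)^\top\widetilde X(A-B_2L).$$

Completing the square in $K$, and expanding in $L$, gives

$$T_{K,L}(X)=T_L(X)+(K-\mathcal K(X,L))^\top\mathbf E(X)(K-\mathcal K(X,L)), \tag{3}$$

$$T_{L+\Delta}(X)=T_L(X)+\Delta^\top\mathcal V(X,L)+\mathcal V(X,L)^\top\Delta-\Delta^\top\mathbf O(X)\Delta. \tag{4}$$

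When $X=X_{K,L}$, we have $U=0$ in (2) exactly when $K=\mathcal K(X,L)$, and in that case $V=\mathcal V(X,L)$.

Since $z^\top\widetilde Xz=\min_u\{u^\top R_1u+(z-B_1u)^\top X(z-B_1u)\}$, the matrix $\widetilde X$ is nondecreasing in $X$. Thus, if $\mathbf E(X)\succ0$ and $X\preceq X'$, then

$$\mathbf E(X')\succ0,\qquad T_L(X)\preceq T_L(X'),\qquad \mathbf O(X)\succeq\mathbf O(X'). \tag{5}$$

### 3.3 The Standing Assumption and a Consequence

A pair $(K_*,L_*)\in\mathcal S$ with value matrix $X_*$ is a *stabilizing Nash equilibrium* if $X_{K_*,L}\preceq X_*\preceq X_{K,L_*}$ whenever the pairs involved lie in $\mathcal S$. We write $A_*=A_{K_*,L_*}$.

**Assumption 1.** *The game has a stabilizing Nash equilibrium with $\mathbf E(X_*)\succ0$ and $\mathbf O_*:=\mathbf O(X_*)\succ0$.*

This is condition (a1) of [BRM19]. Their alternative (a2) is treated in §8.

Both gradients vanish at the equilibrium, so $K_*=\mathcal K(X_*,L_*)$, $\mathcal V(X_*,L_*)=0$ and $T_{L_*}(X_*)=X_*$. By (4), every $L$ satisfies

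$$T_L(X_*)=X_*-(L-L_*)^\top\mathbf O_*(L-L_*)\preceq X_*. \tag{6}$$

## 4 The Follower's Oracle

Call $L$ *regular* if $T_L$ has a fixed point $X_L$ with $\mathbf E(X_L)\succ0$ such that $K_L:=\mathcal K(X_L,L)$ makes $A_{K_L,L}$ Schur. This is what [BRM19] requires of the initial policy.

For regular $L$ and any $K$ with $(K,L)\in\mathcal S$, combining (1), (3) and (F2) gives

$$X_{K,L}-X_L\succeq(K-K_L)^\top\mathbf E(X_L)(K-K_L). \tag{7}$$

Since $X_L=X_{K_L,L}$, the gain $K_L$ is the unique stabilizing minimizer of $f(\cdot,L)$, and $X_L$ is unique too. The follower's oracle returns $K_L$. We write

$$g(L)=\operatorname{Tr}(X_L\Sigma),\qquad e(L)=g(L_*)-g(L),\qquad V_L=\mathcal V(X_L,L),\qquad N_g(L)=2V_L.$$

The gain $L_*$ is regular, with $X_{L_*}=X_*$ and $V_{L_*}=0$. Along a sequence $L_j$, we abbreviate $K_{L_j}$, $X_{L_j}$, $V_{L_j}$, $\mathbf O(X_{L_j})$ and $e(L_j)$ by $K_j$, $X_j$, $V_j$, $\mathbf O_j$ and $e_j$.

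## 5 Algorithm: Natural Gradient Steps for $L$

### 5.1 Algorithm

> **Algorithm 1.** Choose a regular $L_0$ with $X_0\preceq X_*$. For $j=0,1,\dots$:
>
> 1. The follower plays the stabilizing minimizer $K_j$ of $f(\cdot,L_j)$.
> 2. The leader sets $L_{j+1}=L_j+\eta_jN_g(L_j)$, where $\eta_j=1/(2\lambda_{\max}(\mathbf O_j))$.

### 5.2 Convergence Analysis

We first show that the follower can always answer the leader's step.

**Lemma 5.1 (One step).** *Let $L$ be regular with $X_L\preceq X_*$, and let $P$ be symmetric with $W:=2P-P\,\mathbf O(X_L)P\succ0$. Then $L^+=L+PV_L$ is regular, and*

$$X_L+V_L^\top WV_L\preceq X_{L^+}\preceq X_*.$$

*Proof.* Write $X=X_L$ and $V=V_L$. By (4) and (6),

$$T_{L^+}(X)=X+V^\top WV\succeq X,\qquad T_{L^+}(X_*)\preceq X_*.$$

By (5), the sequence $X,\ T_{L^+}(X),\ T_{L^+}^2(X),\dots$ is therefore nondecreasing and stays in $[X,X_*]$. On this interval $\mathbf E\succ0$ and $T_{L^+}$ is continuous. So the sequence converges to a fixed point $Z$ with $X+V^\top WV\preceq Z\preceq X_*$.

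Put $K^+=\mathcal K(Z,L^+)$ and $M=A_{K^+,L^+}$. It remains to show that $M$ is Schur. By (3), $Z$ is a fixed point of $T_{K^+,L^+}$. Hence (1) and (3) give

$$(Z-X)-M^\top(Z-X)M=V^\top WV+(K^+-\mathcal K(X,L^+))^\top\mathbf E(X)(K^+-\mathcal K(X,L^+)).$$

Suppose $Mv=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. By (F3), $Vv=0$ and $K^+v=\mathcal K(X,L^+)v$. The first equality gives $L^+v=Lv$, and the second then gives $K^+v=\mathcal K(X,L)v=K_Lv$. Thus $A_{K_L,L}v=\lambda v$, which is impossible because $A_{K_L,L}$ is Schur. ∎

Next, fix $L_0$ as in Algorithm 1 and let

$$\mathcal L=\{L\text{ regular}: X_0\preceq X_L\preceq X_*\}.$$

For $L\in\mathcal L$ we have $X_L=T_L(X_L)\preceq T_L(X_*)$. By (6), $X_*-X_L\succeq(L-L_*)^\top\mathbf O_*(L-L_*)$. Taking traces against $\Sigma$, and using $\|D\|\le\operatorname{Tr}D$ for $D\succeq0$, we get

$$\mu\|L-L_*\|^2\le e(L),\qquad \sigma\|X_*-X_L\|\le e(L),\qquad\text{where }\mu=\sigma\lambda_{\min}(\mathbf O_*). \tag{8}$$

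Since $e(L)\le e_0$, the set $\mathcal L$ lies in a closed ball $\mathcal B$. The maps $\mathcal K$ and $\mathcal V$ are smooth near the compact convex set $[X_0,X_*]\times\mathcal B$. They are therefore bounded on it, and have a common Lipschitz constant $\beta>0$.

**Lemma 5.2 (Gradient dominance).** *There is $\gamma>0$ such that $e(L)\le\gamma\|V_L\|^2$ for all $L\in\mathcal L$.*

*Proof.* Let $M=A_{K_L,L}$. For every pair $(\hat K,\hat L)$,

$$Q+\hat K^\top R_1K_L-\hat L^\top R_2L+A_{\hat K,\hat L}^\top X_LM=X_L+(\hat L-L)^\top V_L.$$

Indeed, both sides are affine in $(\hat K,\hat L)$, they agree at $(K_L,L)$, and their linear parts agree by (2).

Apply this identity with $(\hat K,\hat L)=(K_*,L_*)$. Then apply it with the roles of $L$ and $L_*$ exchanged, and transpose. With $C=Q+K_*^\top R_1K_L-L_*^\top R_2L$, the results are

$$C+A_*^\top X_LM=X_L+(L_*-L)^\top V_L,\qquad C+A_*^\top X_*M=X_*.$$

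Subtracting, we obtain

$$(X_*-X_L)-A_*^\top(X_*-X_L)M=(L_*-L)^\top V_L. \tag{9}$$

As $L$ ranges over $\mathcal L$, the matrices $M$ are bounded and Schur. They thus lie in a compact set on which $\rho\le1$. Because $\rho(A_*)<1$, the map $D\mapsto D-A_*^\top DM$ is invertible for every $M$ in that set, by (F2). By continuity and compactness, its inverses are uniformly bounded. So (9) and (8) give a constant $\kappa>0$, independent of $L$, with

$$e(L)\le\kappa\|L-L_*\|\,\|V_L\|\le\kappa\sqrt{e(L)/\mu}\;\|V_L\|.$$

The claim follows with $\gamma=\kappa^2/\mu$. ∎

The convergence theorem is now immediate.

**Theorem 5.3.** *Under Assumption 1, Algorithm 1 has the following properties. The constants depend only on the game and on $L_0$.*

*(a) Every $L_j$ is regular, $\mathbf O_j\succ0$, and $X_j\preceq X_{j+1}\preceq X_*$. In particular, every pair $(K_j,L_j)$ is stabilizing.*

*(b) With $\ell=\lambda_{\max}(\mathbf O_0)$,*

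$$\sum_{j=0}^\infty\|N_g(L_j)\|^2\le\frac{4\ell}{\sigma}\,\big(g(L_*)-g(L_0)\big).$$

*(c) There is $\theta\in(0,1)$ such that $e_{j+1}\le\theta e_j$ for all $j\ge0$. Moreover, $(K_j,L_j,X_j)\to(K_*,L_*,X_*)$ at a linear rate.*

*Proof.* Suppose $L_j\in\mathcal L$, as is true for $j=0$. By (5), $0\prec\mathbf O_*\preceq\mathbf O_j\preceq\ell I$. The update has the form $L_{j+1}=L_j+P_jV_j$ with

$$\ell^{-1}I\preceq P_j\preceq\mathbf O_j^{-1}. \tag{10}$$

Hence $2P_j-P_j\mathbf O_jP_j\succeq P_j\succeq\ell^{-1}I$. Lemma 5.1 gives $L_{j+1}\in\mathcal L$ and $X_{j+1}\succeq X_j+\ell^{-1}V_j^\top V_j$. This proves (a) by induction, and also shows that

$$e_j-e_{j+1}\ge\frac\sigma\ell\|V_j\|^2.$$

Summing over $j$ proves (b). By Lemma 5.2 the right side is at least $\sigma e_j/(\ell\gamma)$, which gives $\theta$. Linear convergence of $L_j$ and $X_j$ follows from (8), and that of $K_j=\mathcal K(X_j,L_j)$ from the Lipschitz bound. ∎

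## 6 Algorithm: Quasi-Newton Steps for $L$

> **Algorithm 2.** Proceed as in Algorithm 1, with the leader's update replaced by
> $$L_{j+1}=L_j+\tfrac12\mathbf O_j^{-1}N_g(L_j).$$

**Theorem 6.1.** *Under Assumption 1, all conclusions of Theorem 5.3 hold for Algorithm 2. In addition, there is $q>0$ such that for all $j\ge0$,*

$$g(L_*)-g(L_{j+1})\le q\,\big(g(L_*)-g(L_j)\big)^2.$$

*Proof.* The proof of Theorem 5.3 used the update only through (10), which holds for $P_j=\mathbf O_j^{-1}$. For this choice, $\mathcal V(X_j,L_{j+1})=V_j-\mathbf O_j(L_{j+1}-L_j)=0$. Since $0\preceq X_{j+1}-X_j\preceq X_*-X_j$,

$$\|V_{j+1}\|=\|\mathcal V(X_{j+1},L_{j+1})-\mathcal V(X_j,L_{j+1})\|\le\beta\|X_{j+1}-X_j\|\le\frac\beta\sigma\,e_j.$$

Lemma 5.2 now gives $e_{j+1}\le\gamma\beta^2\sigma^{-2}e_j^2$. ∎

## 7 Comments on the Initialization

The convergence proofs are complete, and this section only concerns the hypothesis $X_0\preceq X_*$. In [BRM19], both algorithms are asserted to produce regular iterates with $\mathbf O_j\succ0$ that converge to the equilibrium. Part (a) below shows that our theorems cover every initial policy for which this is true. Part (b) gives conditions under which the hypothesis is automatic.

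**Proposition 7.1.** *Let Assumption 1 hold and let $L_0$ be regular.*

*(a) Suppose that either update, started at $L_0$, produces regular iterates with $\mathbf O_j\succ0$ for all $j\ge0$, and that $(K_j,L_j)\to(K_*,L_*)$. Then $X_0\preceq X_*$.*

*(b) The bound $X_0\preceq X_*$ holds if $(K_*,L_0)\in\mathcal S$. It also holds if $X_*\succeq0$ and $Q-L_0^\top R_2L_0\succeq0$, which includes the usual case $Q\succeq0$, $X_*\succeq0$, $L_0=0$.*

*Proof.* (a) Both updates have $0\prec P_j\preceq\mathbf O_j^{-1}$. By (3) and (4), $T_{K_{j+1},L_{j+1}}(X_j)\succeq X_j$. Then (1) and (F2) give $X_{j+1}\succeq X_j$. The value matrix is continuous on $\mathcal S$, so $X_0\preceq\lim_jX_j=X_*$.

(b) By (7), it suffices to find $K$ with $(K,L_0)\in\mathcal S$ and $X_{K,L_0}\preceq X_*$. In the first case, take $K=K_*$.

In the second case, take $K=\mathcal K(X_*,L_0)$ and put $M=A_{K,L_0}$. By (3) and (6),

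$$X_*-M^\top X_*M=(Q-L_0^\top R_2L_0)+K^\top R_1K+(L_0-L_*)^\top\mathbf O_*(L_0-L_*).$$

If $Mv=\lambda v$ with $|\lambda|\ge1$, then (F3) gives $L_0v=L_*v$. Hence $Kv=K_*v$ and $A_*v=\lambda v$, so $v=0$. Thus $M$ is Schur. Since $T_{K,L_0}(X_*)\preceq X_*$, (1) and (F2) give $X_{K,L_0}\preceq X_*$. ∎

When $X_*$ is not positive semidefinite, even the start $L_0=0$ suggested in [BRM19] can violate the bound.

**Example 7.2.** Consider the scalar game

$$A=\sqrt{8/5},\qquad B_1=B_2=\Sigma=1,\qquad (Q,R_1,R_2)=(2,30,15).$$

The pair $(K_*,L_*)=(-A/4,\,A/2)$ has $A_*^2=9/10$ and $X_*=-10$. Moreover,

$$T_{K,L_*}(X_*)-X_*=20(K-K_*)^2,\qquad T_{K_*,L}(X_*)-X_*=-25(L-L_*)^2.$$

By (1) it is a stabilizing Nash equilibrium. Assumption 1 holds, with $\mathbf E(X_*)=20$ and $\mathbf O_*=30$.

The gain $L_0=0$ is regular, with $X_0=10+4\sqrt{10}$ and closed loop $30A/(30+X_0)\in(0,1)$. Also $\mathbf O_0>0$, so the first stepsize is positive. Yet $g(L_*)-g(L_0)<0$, so [BRM19, Theorem 5.5] would bound a sum of squares by a negative number.

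With $(Q,R_1,R_2)=(4,84,35)$ instead, Assumption 1 holds at $(K_*,L_*)=(-5A/28,\,3A/7)$, where $X_*=-20$. The regular start $L_0=0$ now has $X_0=60$ and $\mathbf O_0=0$, so neither algorithm can take its first step.

## 8 Letting the Minimizer Lead

Condition (a2) of [BRM19] asks for a stabilizing Nash equilibrium with $R_2-B_2^\top X_*B_2\succ0$ and $\mathbf O'(X_*)\succ0$, where

$$\mathbf O'(X)=R_1+B_1^\top XB_1+B_1^\top XB_2(R_2-B_2^\top XB_2)^{-1}B_2^\top XB_1.$$

Because we made no use of the sign of $Q$, this case needs no new argument. Replace $(Q,B_1,R_1,B_2,R_2)$ by $(-Q,B_2,R_2,B_1,R_1)$. This exchanges the players, negates every value matrix, and turns (a2) into Assumption 1.

Theorems 5.3 and 6.1 then apply to the updates

$$K_{j+1}=K_j-\frac{U_j}{\lambda_{\max}(\mathbf O'(X_j))}\qquad\text{and}\qquad K_{j+1}=K_j-\mathbf O'(X_j)^{-1}U_j,$$

respectively. Here $X_j$ and $U_j$ are evaluated at $K_j$ and the maximizer's best response to it. The initial gain must be regular in the exchanged game, and the condition on its value becomes $X_0\succeq X_*$.

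## 9 Concluding Remarks

The proof uses the equilibrium twice. Its value matrix bounds the follower's value iteration from above, which produces the next best response. Its closed loop is Schur, which makes (9) uniformly solvable without any stability margin for the iterates. As in the main theorems of [BRM19], the follower's response is exact. We have not revisited that paper's separate results on computing this response.
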